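# Optimal Pooling Designs for a Run of Consecutive Positives in a Large Library

Claude

*Autonomous unpublished manuscript*

**Abstract**—The clones of a map are linearly ordered, and those that contain a given DNA sequence are consecutive. We study how many pools, all fixed in advance, are needed to identify with certainty a single run of at most $d$ positives among $n$ clones. For error-free results, every fixed $d$ and all sufficiently large $n$, we prove that the minimum is exactly $\lceil\log_2(dn-\binom d2+1)\rceil$. This is the counting bound, so adaptive testing saves nothing in the worst case. In fact, for all large $m$ there is a design with $m$ pools that leaves fewer than $d$ of the $2^m$ result vectors unused. To our knowledge, this was known only for $d\le2$. The theorem extends to every fixed family of local positive patterns that includes the single clone. If $d$ grows quickly enough with $n$, the counting bound is no longer the answer. For all $n\ge d\ge2$ and any bound $e$ on the number of erroneous results, we determine the minimum number $m$ of pools up to an additive $O((e+1)\log m)$. For example, with no errors and $d\sim\log_2n$, about $1.52\log_2n$ pools are necessary and sufficient, whereas earlier designs use about $3\log_2n$.

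**Index Terms**—pooling design, group testing, clone map, consecutive positives, counting bound, Boolean lattice, error correction.

## 1 Introduction

Group testing, which goes back to Dorfman [6], finds a few positive items by testing sets of items. In DNA library screening the items are clones and the tested sets are called pools. A pool responds to a probe when at least one of its clones contains the sequence of interest.

Since $m$ pools have only $2^m$ possible result vectors, the number of pools is at least the binary logarithm of the number of possible positive sets. This is the *counting bound*. Prior knowledge about the positives lowers it, and the basic question is how much of that saving a design can realize.

### 1.1 Types of Pooling Experiments

An experiment is *adaptive* if a pool may depend on earlier results, and *nonadaptive* otherwise. Nonadaptive experiments can be run in parallel, but they usually need more pools.

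In *probabilistic* group testing the positives are random and a small failure probability is tolerated. In *combinatorial* group testing every admissible positive set must be identified, possibly in spite of a bounded number of wrong results. This paper concerns nonadaptive combinatorial group testing.

### 1.2 Clone Maps and Consecutive Positives

Balding and Torney [1] observed that the overlap structure of a clone map should reduce the number of pools. Luo and Zhang [16] studied this idea probabilistically, allowing several runs and noisy results. They derived a Fano-type necessary condition for random designs, in which the prior knowledge enters through the logarithm of the number of positive sets. They did not prove a matching sufficient condition. Ravi and Shomorony [19] later came within a constant factor of the entropy bound for very sparse Markov priors.

The combinatorial problem is due to Colbourn [5]: the positives form one run of at most $d$ consecutive clones. Adaptively, the counting bound can be met up to an additive constant; see Colbourn [5] and Juan and Chang [13]. Nonadaptively, Müller and Jimbo [17] met it exactly for $d=2$ and every number of pools $m\ne3$.

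For larger $d$, the designs of [5] and [17] merge neighboring clones into groups, locate the positive groups, and spend separate pools on the ends of the run. They use $\log_2(n/d)+2d+O(1)$ pools. Subsequent work treats fast decoding [3], semiquantitative results [14], and constant-weight or error-tolerant designs for $d=2$ [8], [12], [18]. As far as we know, the optimum has not been determined for any fixed $d\ge3$, and its leading constant has not been determined when $d$ has order $\log n$.

This paper answers both questions for large libraries. Theorem 6 shows that, without errors, the counting bound is attained exactly for every fixed $d$ and all large $n$. Theorem 9 covers all $n\ge d\ge2$ and up to $e$ wrong results, to within an additive $O((e+1)\log m)$ pools.

## 2 Combinatorial Model

This section defines the problem and the building blocks of the construction. We write $[n]=\{1,\dots,n\}$. Logarithms denoted by $\log$ are binary, and $h$ is the binary entropy function.

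### 2.1 Positive Patterns

A *design* with $m$ pools and $n$ clones is a sequence $A_1,\dots,A_n$ of subsets of $[m]$, called *columns*. The column $A_t$ lists the pools that contain clone $t$. The *outcome* of a set $I$ of positions is
$$U(I)=\bigcup_{t\in I}A_t .$$

A *pattern family* is a family $\mathcal P$ of subsets of $\{0,\dots,d-1\}$ such that every member contains $0$ and $\{0\}\in\mathcal P$. Put
$$q=|\mathcal P|,\qquad \kappa=\sum_{Q\in\mathcal P}\max Q\le q(d-1).$$
A *candidate* is a translate $t+Q\subseteq[n]$ with $Q\in\mathcal P$. Exactly $q$ candidates end at a given position $t\ge d$. Exactly $\kappa$ candidates straddle a given cut that has at least $d$ positions on each side. For $n\ge d$ there are $qn-\kappa$ candidates in all.

Colbourn's problem is the case $\mathcal P=\{\{0\},\{0,1\},\dots,\{0,\dots,d-1\}\}$, where $q=d$ and $\kappa=\binom d2$. Other families allow gaps within the run.

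The positive set is either empty or a candidate. A design is therefore called *separating* if the outcomes of the candidates are nonempty and pairwise distinct. For $n\ge d$ this forces
$$qn-\kappa+1\le2^m. \tag{I}$$
The same inequality holds for any adaptive procedure that uses at most $m$ tests.

### 2.2 Slots

Let $(C_t)$ be a sequence of subsets of a finite set $V$. A position $\sigma$ is a *slot* with *zone* $Z\subseteq V$ and *key* $p\in Z$ if $C_\sigma=\{p\}$ and every other column within distance $d-1$ of $\sigma$ contains $V\setminus Z$. The slot *accepts* a set $Y\subseteq V$ if $Y\cap Z=\{p\}$.

The content of a slot can be exchanged without affecting any other outcome.

**Lemma 1.** *Let $\Sigma$ be a set of slots at mutual distance at least $d$, and let $u$ be a set disjoint from $V$. For $t\notin\Sigma$, replace $C_t$ by $C_t\cup u$. For $\sigma\in\Sigma$, replace $C_\sigma$ by any set $W_\sigma$ such that $\sigma$ accepts $W_\sigma\cap V$ and $W_\sigma\setminus V\subseteq u$. Then every candidate $I$, other than the singletons $\{\sigma\}$ with $\sigma\in\Sigma$, has outcome $u\cup\bigcup_{t\in I}C_t$.*

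Indeed, such a candidate contains at most one $\sigma\in\Sigma$. If it contains one, with key $p$, then it also contains a position $t\notin\Sigma$, and $p\in W_\sigma\subseteq\{p\}\cup C_t\cup u$.

### 2.3 Tiles

Assume that $q\ge2$, so that $d\ge2$. A *tile* on $V$ consists of the following data.

- A sequence of more than $2d$ subsets of $V$, called the *core*. Its first $d$ positions form the *head*, and its last $d$ positions form the *foot*.
- Three sequences of $4d+3$ subsets of $V$, called *tails* $0$, $1$ and $2$.
- A set of slots of the core, called *open*, at distance at least $d$ from one another and from both ends of the core. Each open slot is either *ordinary* or *universal*.
- A *default* set for each ordinary slot, and $3q$ further sets, called *loose*.

The *rigid* sets of the tile are the outcomes of the candidates of the core, other than the singletons at open slots.

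The *spare* sets are the loose sets together with the unions $U(J)$, where $J$ consists of at most $d$ positions of the head, foot and tails and includes at least one tail position. The number $S$ of spare sets in this list depends only on $d$ and $q$. The candidates that end in a tail placed after the core show that $S>4dq$.

**Lemma 2.** *On every sufficiently large finite set $V$ there is a tile with the following properties.*

*(T1) The listed rigid, spare and default sets are nonempty and pairwise distinct. If $G$ denotes their family, then $H=2^V\setminus G$ contains a nonempty set.*

*(T2) Distinct nonempty sets of head positions have distinct nonempty unions. Some element of $V$ lies in no head column.*

*(T3) There are exactly $S-4dq$ universal slots, and each accepts every spare set and every default set. Each ordinary slot accepts its own default set.*

*(T4) Every nonempty member of $H$ is accepted by at least three ordinary slots.*

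The proof is in Appendix A. Note that $\emptyset\in H$. The tile covers only a small part $G$ of the lattice $2^V$, but by (T4) it can take in any three of the remaining nonempty sets.

## 3 Designs That Attain the Counting Bound

This section assembles copies of a tile into one design that uses almost every subset of $[m]$ as an outcome.

### 3.1 Motivation and Related Work

In Colbourn's problem, the runs that start at a given clone have outcomes forming a chain. A design attaining (I) therefore nearly partitions the Boolean lattice into chains of size $d$. Such partitions exist by a theorem of Lonc [15]. Here the chains must also arise from a single sequence by taking unions.

We borrow from Gruslys, Leader and Tan [10] and from Gruslys, Leader and Tomon [11] the idea of covering a product by tiles placed in different coordinate directions, leaving a product of complements to be treated separately. Slots act as absorbers in the sense of Rödl, Ruciński and Szemerédi [20]. The cycle merging in Lemma 3 is the standard argument for the product of a tree and a cycle [2]. No theorem from these papers is assumed.

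### 3.2 Cells

Fix $a\ge2$ such that Lemma 2 holds whenever $|V|\ge a$. Let $m$ be large and put $r=\lfloor m/a\rfloor$. Split $[m]$ into blocks $V_1,\dots,V_{r-1}$ of size $a$ and a block $V_r$ with $a\le|V_r|<2a$.

Choose a tile on each block, with families $G_i$ and $H_i$. Use copies of the same tile on the first $r-1$ blocks, and write $H$ for their common family $H_i$. Fix a nonempty $y\in H$, and fix an element $\omega\in V_r$ that lies in no head column.

Subsets of $[m]$ are called *points* and are written $x=(x_1,\dots,x_r)$, where $x_i=x\cap V_i$. Define
$$F_i=\{u:\ u_i=\emptyset,\ u_1,\dots,u_{i-1}\in H\}\qquad(1\le i<r).$$
Let $F_r$ be the chain of the $r$ points $(y,\dots,y,\emptyset,\dots,\emptyset)$ with between $0$ and $r-1$ copies of $y$.

A *cell* is a pair $(i,u)$ with $u\in F_i$. We call $i$ its *direction* and $u$ its *fiber*. The points of the cell are the sets $Y\cup u$ with $Y\in G_i$. They are called rigid, spare, default or loose according to $Y$.

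Different cells have no point in common. To see this, note that for a point $x$ of $(i,u)$, the index $i$ is the first one with $x_i\in G_i$, and $u=x\setminus V_i$.

A nonempty point that belongs to no cell is *stray*. We say that a point $x$ *fits* the cell $(i,u)$ if
$$x_i\in H_i\setminus\{\emptyset\}\quad\text{and}\quad x\setminus V_i\subseteq u .$$
The next two lemmas are proved in Appendix B.

**Lemma 3.** *Each $F_i$ can be listed so that consecutive members are comparable under inclusion, the first member is $\emptyset$, and, if $i<r$, the last member is $\{\omega\}$.*

**Lemma 4.** *If $m$ is large enough, every stray point can be assigned to a cell that it fits, so that no cell receives more than two points.*

### 3.3 The Skeleton

Order the cells by direction, and within each direction as in Lemma 3. Give tail $2$ to the last cell of each direction, and give tails $0$ and $1$ alternately to the other cells. Choose for each cell a *tail length* $\ell$ with $d\le\ell\le4d+3$.

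For the cell $(i,u)$, write down the core of the tile on $V_i$ followed by the first $\ell$ columns of the cell's tail, and add $u$ to every column. The concatenation of these sequences over all cells is the *skeleton*. Appendix C proves the following.

**Lemma 5.** *The candidates of the skeleton, other than the singletons at open slots, have pairwise distinct outcomes. These outcomes are all the rigid points and, in each cell, exactly $q\ell+b$ of its spare points, none of them loose. Here $\ell$ is the tail length of the cell, and $b\in[0,3\kappa]$ depends on the cell but not on any tail length.*

### 3.4 The Exact Number of Pools

It remains to choose the tail lengths so that the unused points fill the open slots exactly.

**Theorem 6 (Exactness Theorem).** *For every pattern family $\mathcal P$ there is an $m_0$ such that, for all $m\ge m_0$, some separating design with $m$ pools has*
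$$n=\left\lfloor\frac{2^m-1+\kappa}{q}\right\rfloor$$
*clones. Consequently, for all sufficiently large $n$, the minimum number of error-free pools is $\lceil\log(qn-\kappa+1)\rceil$, with or without adaptivity. In particular, for one run of at most $d$ positives, with $d$ fixed and $n$ sufficiently large, it is*
$$\left\lceil\log\left(dn-\binom d2+1\right)\right\rceil .$$

*Proof.* If $q=1$, list all nonempty sets. Assume that $q\ge2$, and assign the stray points to cells by Lemma 4.

*The balance equation.* A point assigned to a cell will occupy an ordinary slot and displace the default point of that slot. Cells will also give up some of their own loose points, and will receive loose points from their neighbors in the list of their direction.

The *stock* of a cell consists of:

- its spare points that are neither used in Lemma 5 nor given up;
- its displaced default points;
- the loose points received from its neighbors.

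Suppose that a cell has $\alpha$ assigned points, receives $\rho$ loose points from its neighbors, and gives up $\gamma$ loose points. Its stock then has size $S-q\ell+\delta$, where
$$\delta=\alpha+\rho-\gamma-b .$$
This size equals the number $S-4dq$ of universal slots exactly when
$$\ell=4d+\delta/q. \tag{II}$$
We now make every $\delta$ divisible by $q$.

*Passing residues.* Treat directions $2,\dots,r$ first and direction $1$ last. In direction $i\ge2$, call the cell with fiber $(y,\emptyset,\dots,\emptyset)$ the *root*. In direction $1$, let the root be $(1,\emptyset)$.

Within a direction, work from both ends of the list towards the root. At a cell other than the root, consider its neighbor on the side of the root. Their fibers are comparable. The cell with the smaller fiber passes $k$ of its own loose points to the cell with the larger fiber. This changes $\delta$ at the current cell by $k$ or by $-k$, so some $k\in\{0,\dots,q-1\}$ makes it divisible by $q$. Finally, the root gives up between $0$ and $q-1$ further loose points, so that its own $\delta$ is divisible by $q$.

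In direction $i\ge2$, a point $x$ given up in this final step has $x_1=y$. Assign it to the cell $(1,x\setminus V_1)$, which it fits. Different such points go to different cells, so $\alpha\le3$ for every cell. In direction $1$, discard the points given up in the final step.

Every cell now has $\gamma\le3(q-1)$, so its $3q$ loose points suffice, and $\rho\le2(q-1)$. Since $b\le3\kappa\le3q(d-1)$, we get
$$-3qd\le\delta\le3q .$$
Thus (II) defines an integer $\ell\in[d,4d+3]$ for each cell. Form the skeleton with these tail lengths.

*Filling the slots.* In each cell, put the assigned points into distinct ordinary slots that accept their $V_i$-parts. This is possible by (T4), because $\alpha\le3$. Give every other ordinary slot its default point.

Put the stock bijectively into the universal slots. Every stock point of the cell $(i,u)$ consists of a spare or default set together with a subset of $u$. Hence (T3) and Lemma 1 apply, and all the outcomes described in Lemma 5 remain unchanged.

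In the resulting design, the outcomes of the candidates list every nonempty point exactly once, apart from at most $q-1$ discarded points. The design is therefore separating, and
$$2^m-q\le qn-\kappa\le2^m-1 .$$
This gives the stated value of $n$. The remaining claims follow from (I), since an initial segment of a separating design is separating. ∎

For runs of at most $d$ positives with $d$ odd, no point is discarded when $2^m\equiv1\pmod d$. Thus, for every odd $d$, there are infinitely many *perfect* designs, in which each result vector arises from exactly one admissible positive set.

## 4 Long Runs and Experimental Errors

This section lets $d$ depend on $n$ and allows wrong results. Only Colbourn's pattern family is considered.

### 4.1 Motivation and Related Work

The outcomes of the runs with a common start form a chain. A long chain must leave the middle levels of the Boolean lattice, where most sets lie. We show that this obstruction determines the number of pools up to a small additive term.

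The construction represents columns by sliding windows in a word, as in the universal cycles of Chung, Diaconis and Graham [4]. It keeps repeated symbols far apart, as in the Gray codes with long bit runs of Goddyn and Gvozdjak [9]. A few additional pools use Colbourn's grouping of neighboring clones [5].

### 4.2 Problem Formulation

Let $n\ge d\ge2$ and $e\ge0$, and put
$$g=2e+1,\qquad D=g(d-1).$$
A design corrects $e$ errors exactly when the outcomes of the empty set and of all runs of length at most $d$ are at mutual Hamming distance at least $g$. Let $m_e(n,d)$ be the least number of pools in such a design.

Put $B(k)=\binom{D+2k}{k}$. Let $k^*$ be the least $k\ge0$ with $B(k)\ge n$, and define
$$M=D+2k^* .$$
Since $n\ge2$, we have $k^*\ge1$ and $M\ge g+2$. Pascal's rule gives
$$B(k+1)\ge2B(k). \tag{III}$$

### 4.3 Matching Bounds

The following lemmas are proved in Appendices D and E.

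**Lemma 7.** $m_e(n,d)\ge M-2\lceil\log(5M)\rceil$.

**Lemma 8.** $m_e(n,d)\le M+Cg\log M$ *for an absolute constant $C$.*

Together they give the second main result.

**Theorem 9 (Trade-off Theorem).** *Uniformly over all $n\ge d\ge2$ and $e\ge0$,*
$$m_e(n,d)=M+O\big((e+1)\log M\big).$$

**Corollary 10.** *Fix $e$, let $2\le d\le n$, and let $L=\log n\to\infty$.*

*(i) If $D=o(L)$, then*
$$m_e(n,d)=L+(1+o(1))\frac{D^2}{2\ln n}+O(\log L).$$

*(ii) If $D/L\to c\in(0,\infty)$, then $m_e(n,d)/L$ tends to the unique $x>c$ with*
$$x\,h\!\left(\frac{1-c/x}{2}\right)=1 .$$

*(iii) If $D/L\to\infty$, then $m_e(n,d)=(1+o(1))D$.*

*Proof.* By (III), $\max\{L,D\}\le M\le D+2L+2$, which gives (iii). Also $n\le B(k^*)\le M^2B(k^*-1)<M^2n$. The entropy estimate for binomial coefficients therefore yields
$$L=M\,h\!\left(\frac{1-D/M}{2}\right)+O(\log M).$$
Part (ii) follows because the function of $x$ displayed there is continuous and strictly increasing from $0$ to $\infty$ on $[c,\infty)$. Part (i) follows from the expansion $h((1-s)/2)=1-(1+o(1))s^2/(2\ln2)$ as $s\to0$. ∎

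For $e=0$ and $d\sim\log n$, part (ii) gives $x\approx1.52$. The corollary also shows that some restriction on $d$ is necessary in Theorem 6. If $d/\sqrt{L\log L}\to\infty$, the optimum exceeds the counting bound by an unbounded amount.

## 5 Conclusion

For one run of bounded length in a sufficiently large library, with error-free results, a nonadaptive design realizes the whole saving promised by the overlap structure. For long runs, and in the presence of a bounded number of errors, the cost is governed by the outer levels of the Boolean lattice that the outcomes are forced to reach.

The threshold $m_0$ in our proof is very large, so Theorem 6 is an existence result and does not supply designs of laboratory size. We have not treated several runs or random noise. It would be interesting to know whether the outcomes of a design can fill out a Hamming code, which would give an exact theorem for one error.

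## Appendix A: Proof of Lemma 2

In this appendix $a=|V|$ tends to infinity, and implied constants depend only on $d$ and $\mathcal P$.

**Step 1: Zones.** All zones will have $z=4d$ elements. Put $\nu=S-4dq$. Fix $p_0\in V$ and disjoint $(z-1)$-subsets $\Omega_1,\dots,\Omega_\nu$ of $V\setminus\{p_0\}$. Let
$$\Omega=\{p_0\}\cup\Omega_1\cup\dots\cup\Omega_\nu .$$
The *universal zones* are the sets $\Omega_k\cup\{p_0\}$, with key $p_0$. Call $Y\subseteq V$ *standard* if $Y\cap\Omega=\{p_0\}$. Slots with universal zones accept all standard sets.

Put $\eta=2^{-d-1}d^{-2}$, and choose $\beta\in(0,1/8)$ so small that
$$2^{2h(\beta)}(1-\eta)^{1/2}<1. \tag{A.1}$$
Call $Y\subseteq V$ *large* if $|V\setminus Y|<\beta a$. There are at most $2^{h(\beta)a}$ large sets. Let $K=\lceil(2/\beta)^z\rceil$.

For each $p\in V\setminus\Omega$, take $3Ka$ *ordinary zones* with key $p$. For each nonempty $Y\subseteq\Omega$, take one *closed zone* whose key is an element of $Y$. Each ordinary or closed zone consists of its key $p$ and an independent, uniformly random $(z-1)$-subset of $V\setminus(\Omega\cup\{p\})$. With probability tending to one, the following hold.

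(a) Any two zones share at most five elements.

(b) If $Y$ is neither large nor contained in $\Omega$, then at least three ordinary zones meet $Y$ in exactly their key.

For (a), two universal zones share only $p_0$. The random part of a zone has five or more elements in another given zone with probability $O(a^{-5})$, and there are $O(a^4)$ pairs of zones.

For (b), fix $p\in Y\setminus\Omega$. The random part of a zone with key $p$ avoids $Y$ with probability at least $(\beta/2)^z$. Split the zones with this key into three groups of size $Ka$. A given group has no suitable zone with probability at most $e^{-a}$. The total failure probability is at most $3\cdot2^ae^{-a}$, which tends to zero.

Fix zones that satisfy (a) and (b).

**Step 2: Columns.** A *plain* column is a random standard set that contains each element of $V\setminus\Omega$ independently with probability $1/2$. All random choices below are independent.

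For each zone $Z$, with key $p$, form a *slot gadget* with positions $j=-(2d-2),\dots,2d-2$. Choose distinct elements $\zeta_j\in Z$ with $\zeta_0=p$. Column $j$ meets $Z$ in $\{\zeta_j\}$. Outside $Z$, column $j$

- is empty if $j=0$;
- is all of $V\setminus Z$ if $0<|j|<d$;
- agrees with a plain column if $|j|\ge d$.

Position $0$ is then a slot. For ordinary and universal zones, these are the open slots of the tile. For the closed zone of $Y\subseteq\Omega$, replace column $0$ by $Y$. It still meets $Z$ in $\{p\}$.

Call the positions with $|j|<d$ *fixed*. A candidate $I$ that contains a fixed position lies inside the gadget. If $I\ne\{0\}$, then it contains a position with $0<|j|<d$, so its outcome is
$$(V\setminus Z)\cup\{\zeta_j:j\in I\}.$$
Call these outcomes *zone sets*. They are large. They are also pairwise distinct. Indeed, the complement of a zone set is a subset of $Z$ with at least $z-d\ge6$ elements, so by (a) it determines $Z$, and then it determines $I$.

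Fix $Q^*\in\mathcal P$ of maximum size, so that $|Q^*|\ge2$. For each large set $Y$ that is not a zone set, form a *peak gadget* with positions $0,\dots,d-1$. Fill the columns indexed by $Q^*$ by placing each element of $Y$ in one of them, chosen uniformly at random. The other columns are plain. The candidate $Q^*$ of this gadget has outcome $Y$.

The core consists of all the gadgets in any order, with $d$ plain columns at the start, between successive gadgets, and at the end. The tail columns and the loose sets are plain. The default set of an ordinary slot meets its zone in its key and agrees with a plain column elsewhere.

Ordinary zones avoid $\Omega$, so all spare and default sets are standard. This proves (T3). Head columns avoid $\Omega_1$, which proves the second part of (T2).

Every large set and every nonempty subset of $\Omega$ is rigid. Each has been produced exactly once above, as a zone set, as the outcome of a peak, or as the column in a closed slot. Call these sets *deterministic*. None of them lies in $H$, so (b) proves (T4).

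**Step 3: Distinctness.** Regard each loose or default set as a column at a position of its own. Let $\mathcal J$ consist of the sets of positions that define the remaining rigid sets, the spare sets and the default sets, together with all nonempty sets of head positions.

Each $J\in\mathcal J$ has at most $d$ elements, meets at most one gadget, and contains no fixed position. By the maximality of $Q^*$, it does not contain all the $Q^*$-positions of a peak.

Take distinct $J,J'\in\mathcal J$, and assume without loss of generality that there is a $t\in J\setminus J'$. Call an element $v\in V$ *free* if it lies outside $\Omega$, outside the at most two zones involved in $J$ and $J'$, and inside the at most two large sets whose peak gadgets they meet. At least $(1-2\beta)a-O(1)\ge a/2$ elements are free. Different free elements are placed independently.

A free element $v$ belongs to column $t$ and not to $U(J')$ with probability at least $\eta$. To force this event, it suffices to prescribe at most $d+1$ fair coin tosses and the position of $v$ in at most two peaks. In a peak that has $t$ as a $Q^*$-position, we prescribe $t$. In any other peak met by $J'$, we prescribe a $Q^*$-position outside $J'$. Hence
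$$\Pr[U(J)=U(J')]\le(1-\eta)^{a/2}.$$
In the same way, a free element lies in $U(J)$ with probability between $\eta$ and $1-\eta$. So $\Pr[U(J)=W]\le(1-\eta)^{a/2}$ for every fixed set $W$.

Both $|\mathcal J|$ and the number of deterministic sets are $O(a^2+2^{h(\beta)a})=O(2^{h(\beta)a})$. By (A.1) and a union bound, with probability tending to one the sets $U(J)$, $J\in\mathcal J$, are pairwise distinct, nonempty, and different from every deterministic set. Finally, $|G|=O(2^{h(\beta)a})<2^a-1$. This proves (T1) and (T2). ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The chain $F_r$ is listed in increasing order. Let $i<r$. Start with a cyclic Gray code on $2^{V_r}$ that contains the edge joining $\emptyset$ and $\{\omega\}$, and call this edge *special*. We add the blocks $V_j$ with $j\notin\{i,r\}$ one at a time.

Suppose that $\Gamma$ is a cycle through all the points obtained so far, that it contains the special edge, and that its consecutive points are comparable. Let $R=H$ if $j<i$, and let $R=2^{V_j}$ if $j>i$. In both cases $\emptyset\in R$ and $|R|\le2^a$. For $X\in R$, let $\Gamma_X$ be the copy of $\Gamma$ with $X$ added to every point.

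The cycle $\Gamma$ has at least $2^a$ edges. We can therefore give each nonempty $X\in R$ its own nonspecial edge $\{v,w\}$ of $\Gamma$. Delete $\{v,w\}$ from $\Gamma_\emptyset$ and $\{v\cup X,w\cup X\}$ from $\Gamma_X$. Insert the edges $\{v,v\cup X\}$ and $\{w,w\cup X\}$. These switches merge all the copies into one cycle with the same properties.

When all the blocks have been added, the cycle passes through all of $F_i$. Deleting the special edge gives the required list. ∎

**Proof of Lemma 4.** A stray point $x$ has $x_1,\dots,x_{r-1}\in H$. Let $s(x)$ be the number of these coordinates that are nonempty. We distinguish three classes.

*Class 1: $s(x)\ge2^a$.* Join $x$ to the cells $(i,x\setminus V_i)$ with $i<r$ and $x_i\ne\emptyset$. It fits all of them. Each point has at least $2^a$ neighbors, and each cell has at most $2^a$. By Hall's theorem, the points can be assigned to distinct cells.

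*Class 2: $1\le s(x)<2^a$.* Since $a$ is fixed, the number of these points is bounded by a polynomial in $r$. Choose $i<r$ with $x_i\ne\emptyset$. At least $r-2^a$ of the coordinates $x_1,\dots,x_{r-1}$ are empty. Replacing any subset of these by $y$ in $x\setminus V_i$ gives a fiber in $F_i$ that contains $x\setminus V_i$. So $x$ fits at least $2^{r-2^a}$ cells. For large $r$, these points can be assigned greedily to distinct cells.

*Class 3: $s(x)=0$.* Here $x\subseteq V_r$, and $x_r\in H_r\setminus\{\emptyset\}$ because $(r,\emptyset)$ is a cell. So $x$ fits all $r$ cells of direction $r$. There are fewer than $2^{2a}$ such points, and they can be assigned to distinct cells once $r\ge2^{2a}$.

The first two classes use only directions below $r$. Hence no cell receives more than two points. ∎

## Appendix C: Proof of Lemma 5

The candidates inside a core, other than the singletons at open slots, give each rigid point of that cell exactly once. Every other candidate either ends in a tail or straddles the boundary between two cells.

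In a cell with tail length $\ell$, exactly $q\ell$ candidates end in the tail. They lie within the foot and the tail, so their outcomes are spare points of that cell.

Each boundary is straddled by $\kappa$ candidates. Since $\ell\ge d$, each of them splits into a part $I^-$ in the tail of the first cell and a part $I^+$ in the head of the second. There are two cases.

- The two cells have the same direction. Their fibers are comparable, so the outcome is a spare point of the cell with the larger fiber.
- The cells are $(i,\{\omega\})$ and $(i+1,\emptyset)$. The outcome is $U(I^-)\cup v$, where $v=\{\omega\}\cup U(I^+)$ and the unions are taken in the tiles on $V_i$ and $V_{i+1}$ respectively. Since $v\in F_i$, this is a spare point of the cell $(i,v)$. By (T2) and the choice of $\omega$, the fiber $v$ determines $I^+$, and $v\ne\{\omega\}$.

Now fix a cell, and let $c$ be the number of its tail. The spare points of this cell that occur as outcomes come from sets of positions $J$ of four kinds.

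1. Candidates ending in its own tail. Here $J$ meets tail $c$ and avoids the head.
2. Candidates crossing to the next cell of the same direction. Here $J$ meets tail $c$ and the head.
3. Candidates crossing from the previous cell of the same direction. Here $J$ meets the head and a tail other than $c$.
4. Candidates crossing at a change of direction. Here $J$ lies inside tail $2$. This kind occurs only if the cell is not the last of its direction, so that $c\ne2$.

Each such $J$ meets only one tail, so the four kinds are disjoint. Within each kind, different candidates give different sets $J$. For the fourth kind this holds because the cell determines $I^+$. By (T1), the outcomes are distinct, and none is loose.

The first kind contributes $q\ell$ points. Each other kind contributes at most $\kappa$ points, and this number does not depend on the tail lengths. ∎

## Appendix D: Proof of Lemma 7

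Take a design with $m$ pools that corrects $e$ errors. Extending a run by one clone, up to length $d$, adds at least $g$ pools to its outcome. Thus $m\ge gd$, and for each $s\le n-d+1$ the set $U_s=A_s\cup\dots\cup A_{s+d-1}$ satisfies $|U_s|\ge|A_s|+D$.

Put $k=\lfloor(m-D)/2\rfloor$. For each such $s$, either $|A_s|\le k$ or $|[m]\setminus U_s|\le k$. The sets $A_s$ are distinct, and so are the sets $U_s$. Hence
$$n-d+1\le2\sum_{i\le k}\binom mi\le2(k+1)\binom{D+2k+1}{k}\le4(k+1)B(k).$$
Since $d\le m$ and $k+1\le m$, this gives $n\le5mB(k)$.

If $m\ge M$, there is nothing to prove. Otherwise $n\le5MB(k)$, and (III) gives $k^*\le k+\lceil\log(5M)\rceil$. Therefore $M\le m+2\lceil\log(5M)\rceil$. ∎

## Appendix E: Proof of Lemma 8

We use the local lemma of Erdős and Lovász [7] in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta\ge1$ of the others. If $4p\Delta\le1$, then with positive probability none of the events occurs.

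Put
$$t=\lceil100g\log M\rceil,\qquad k=k^*+t,\qquad \mu=D+2k=M+2t .$$
Then $k>g$ and $\mu<2^8M^2$. Hence $\log(72\mu^{g+4})\le7+5g(8+2\log M)\le t$, and (III) gives
$$\binom\mu k\ge72\,\mu^{g+4}\,n. \tag{E.1}$$

**The word.** Let $\pi_0,\pi_1,\dots$ be independent, uniformly random orderings of $[\mu]$. Starting from $\pi_j$, repeat the following operation $\mu^2$ times: write down the current ordering, and then swap its leftmost adjacent pair that appears in the opposite order in $\pi_{j+1}$, if there is such a pair. The ordering reaches $\pi_{j+1}$ after fewer than $\mu^2$ swaps. The $\mu^3$ symbols written down form *epoch* $j$.

Concatenate the epochs into one word. Successive orderings differ by at most one adjacent swap. So two occurrences of the same symbol are at least $\mu-1$ positions apart.

Let $A_s$ be the set of the $k$ symbols that start at position $g(s-1)+1$. Since $k\ge g$, the outcome of a run of length $\ell\le d$ is the set of symbols in a window of length
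$$w=k+g(\ell-1),\qquad k\le w\le\mu-k .$$
The symbols in such a window are distinct. Hence runs of different lengths, including the empty run, have outcomes whose sizes differ by at least $g$. It remains to separate runs of equal length.

**Nearby runs.** Suppose that the starts of two runs of equal length differ by $\delta$, where $0<\delta<d$. Number the positions so that their windows are $[1,w]$ and $[g\delta+1,g\delta+w]$. Put $b=\min\{g\delta,w\}$, so that $b\ge g$.

The $g$ positions $b-g+1,\dots,b$ lie in the first window and precede the second. The symbols at these positions cannot recur before position
$$b+\mu-g>b+\mu-k\ge b+\max\{g\delta,w\}=g\delta+w .$$
So they do not occur in the second window, and the two outcomes are at distance at least $g$.

**Distant runs.** A window that starts in epoch $j$ depends only on $\pi_j,\pi_{j+1},\pi_{j+2}$. The construction commutes with renaming the symbols, so the symbols of the window form a uniformly random $w$-subset of $[\mu]$.

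If the starts of two runs of equal length differ by at least $3\mu^3$, then their outcomes are independent. The event that these outcomes are at distance less than $g$ has probability at most
$$\frac{\sum_{i<g}\binom\mu i}{\binom\mu w}\le\frac{\mu^g}{\binom\mu k}.$$
Each such event depends on at most six of the $\pi_j$. Each $\pi_j$ affects at most $3\mu^3d\le3\mu^4$ runs, and hence at most $3\mu^4n$ events. We may therefore take $\Delta=18\mu^4n$. By (E.1) and the local lemma, there is a word for which none of these events occurs. Fix such a word.

**The remaining pairs.** Put $\lambda=\lceil\log(3\mu^3+1)\rceil$, and add three banks of $g(\lambda+1)$ new pools each. Split the clones into consecutive groups of $d$, the last possibly shorter, numbered from $0$. Label group $j$ by a $1$ followed by the $\lambda$ binary digits of $j\bmod2^\lambda$, with every digit repeated $g$ times. The clones of group $j$ join those pools of bank $j\bmod3$ at which this label has a $1$.

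A run meets one group or two consecutive groups. Its outcome on the new pools therefore determines the number of its first group modulo $2^\lambda$.

If two runs have different outcomes on the new pools, then these outcomes differ in at least $g$ pools. Otherwise, either the runs start in the same group, so that their starts differ by less than $d$, or their starts differ by at least $(2^\lambda-1)d\ge3\mu^3$. Both cases have been treated above.

The design therefore corrects $e$ errors. It has $\mu+3g(\lambda+1)=M+O(g\log M)$ pools. ∎
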